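\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Qs}{Q_{\mathrm{sys}}}
\newcommand{\Qd}{Q_{\mathrm{diag}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Monte Carlo Methods of Nearly Optimal Cost for Estimating the Diagonal of a Matrix Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo estimator for the diagonal of $A^{-1}$ solves one linear system per sample, so its cost appears to be the number of samples times the cost of a solve. We show that this product rule is false in general, and we determine the true number of matrix vector products for every set of admissible eigenvalues. Let $A$ be symmetric with spectrum in a compact set $E\subset(0,\infty)$, and let $D_E(t)$ be the least degree of a residual polynomial of size $t$ on $E$. Solving $k$ linear systems to a small tolerance $\epsilon$ takes $\Theta(D_E(\epsilon^k))\pm O(k)$ products: $k$ systems cost as much as one system with $k$ times as many digits. Estimating the diagonal of $A^{-1}$ to relative error $\epsilon$ takes $\epsilon^{-2}+D_E(2^{-1/\epsilon^2})$ products, up to logarithmic factors. The lower bounds hold for all adaptive randomized algorithms in large dimension. The upper bounds come from a linear recurrence in exact arithmetic. For a matrix with $M$ known distinct eigenvalues, it solves $k$ systems to any positive tolerance with fewer than $M+k$ products, whereas block Krylov methods can require $(M-1)k$.
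\end{abstract}

\begin{AM}
65C05, 65F10, 65F60, 68Q17, 41A10
\end{AM}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric positive definite, and accessible only through matrix vector products. The standard way to approximate the diagonal of its inverse is
\[
\diag(A^{-1})\approx\frac1N\sum_{j=1}^N z_j\circ (A^{-1}z_j),
\]
where the $z_j$ are independent random vectors and $\circ$ is the elementwise product. If $A$ is a posterior precision matrix, this diagonal contains the posterior variances. Diagonals of shifted inverses also give rational approximations to electron densities and to network centralities.

A relative error $\epsilon$ calls for about $\epsilon^{-2}$ samples, and each sample calls for an iterative solve. Must the two costs be multiplied?

The following calculation shows that they need not be. Suppose that $A$ has $M$ distinct eigenvalues, of arbitrarily high multiplicity, and that $b_1,\dots,b_k$ are right-hand sides. Every power $A^{-a}$ is a polynomial in $A$ of degree less than $M$. Hence Horner's rule, with vector coefficients, evaluates the single vector
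\[
y_1=A^{-1}b_1+\eta A^{-2}b_2+\dots+\eta^{k-1}A^{-k}b_k
\]
with $M-1$ products. The recurrence $y_{a+1}=(Ay_a-b_a)/\eta$ then gives $y_a=A^{-1}b_a+O(\eta)$ for every $a$, at one product each. The later solutions travel in the trailing digits of the first one. A Monte Carlo estimator needs only a few digits of each solution, so it has no other use for them.

We extend this device to arbitrary spectra, and prove that no algorithm can do substantially better.

\paragraph{Literature review}
Monte Carlo diagonal estimators go back to Bekas, Kokiopoulou, and Saad \cite{BKS}. Sampling amounts were bounded by Hallman, Ipsen, and Saibaba \cite{HIS}, whose componentwise error criterion we adopt, and in \cite{BN,DM}. These analyses count products with the matrix whose diagonal is wanted. The paper \cite{HIS} leaves open the case of a matrix function that must itself be approximated. Estimators in factored form attain relative error $\epsilon$ with $O(\epsilon^{-2})$ samples, see for instance \cite{FL}. The factorization we use is the frequency splitting of \cite{GHNS}. The solves are commonly accelerated by block or recycling Krylov methods \cite{KBCG,OL}.

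For one right-hand side, the optimality of Krylov methods is due to Nemirovsky \cite{Nem}. Lower bounds for randomized algorithms appear in \cite{BHSW,DEM}, and \cite{CEMMU} bounds the cost below by the degree of a residual polynomial on a general spectral set. A basic tool is the simulation of $q$ adaptive products by a block Krylov method with order $q^2$ products \cite{CPLLN}. We use the same conditioning argument, but keep track of the degrees of minors, as in realization theory \cite{Kai}, and so avoid the quadratic loss. Our hard pairs of spectral measures come from the method of moment matching \cite{LNS}.

The algebra behind our solver is classical for Sylvester equations \cite{Jam,Kre}, and the small parameter $\eta$ plays the same role as in approximate matrix multiplication \cite{BCRL}. To our knowledge, the use of this algebra to save products for unrelated right-hand sides is new.

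\subsection{Contributions and overview}
Section~\ref{s_back} fixes the model. Upper bounds follow for linear systems (section~\ref{s_sys}) and for the diagonal (section~\ref{s_diag}), then the corresponding lower bounds (sections~\ref{s_lsys} and~\ref{s_ldiag}), and examples (section~\ref{s_ex}).

Let the spectrum lie in a compact set $E$ with $\min E=1$ and $\max E=\kappa$. Let $D_E(t)$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le t$ on $E$. The main results are as follows.
\begin{enumerate}
\item The optimal number $\Qs$ of products for solving $k$ systems to tolerance $\epsilon$ satisfies
\[
D_E\big((\gamma\epsilon)^k\big)-2k\ \le\ \Qs\ \le\ D_E\big((\epsilon/\gamma)^k\big)+k,
\qquad \gamma\equiv5\kappa^2\ln(2/\epsilon)
\]
(Corollary~\ref{c_sys}, Theorem~\ref{t_lsys}). A version of the solver needs only bounds on the extreme eigenvalues (Corollary~\ref{c_cg}).
\item For $\kappa\ge2$, the optimal number $\Qd$ of products for estimating $\diag(A^{-1})$ to componentwise relative error $\epsilon$ is
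\[
\epsilon^{-2}+D_E\big(2^{-1/\epsilon^2}\big),
\]
up to a factor $O(\ln^3(\kappa/\epsilon))$, for every $E$ (Corollary~\ref{c_main}).
\item For an interval this is $\sqrt\kappa/\epsilon^2$, so the two costs do multiply. For a finite spectrum they add, and block Krylov methods can be almost quadratically worse than optimal (Theorem~\ref{t_sep}).
\end{enumerate}
These results count products in exact arithmetic, as do the lower bounds cited above. The savings require extra precision, and section~\ref{s_ex} shows that this is unavoidable. We claim no gain in bit complexity.

\section{Background}\label{s_back}
We collect notation (section~\ref{s_not}) and auxiliary results (section~\ref{s_aux}), and define the two computational problems (section~\ref{s_setup}).

\subsection{Notation}\label{s_not}
The two-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the columns of the identity are $e_i$. A \emph{residual polynomial} is a real polynomial with $p(0)=1$. For compact $E\subset(0,\infty)$ set
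\[
\rho_d(E)\equiv\min_{\deg p\le d,\ p(0)=1}\ \max_{x\in E}|p(x)|,
\qquad D_E(t)\equiv\min\{d:\rho_d(E)\le t\}.
\]
Taking powers, and using Chebyshev polynomials, gives for $E\subset[1,\kappa]$, $0<t\le1/2$, and integers $j\ge1$,
\begin{equation}\label{e_sub}
D_E(t^j)\le j\,D_E(t),\qquad D_E(t)\le\sqrt\kappa\,\ln(2/t).
\end{equation}
Constants $c,c_1,c_2$, and those implied by $O(\cdot)$, are positive and absolute.

\subsection{Auxiliary results}\label{s_aux}
The first lemma lists consequences of Chebyshev alternation.

\begin{lemma}\label{l_alt}
Let $E\subset(0,\infty)$ be compact, $x_0\equiv\min E$, $d\ge1$, and $\rho\equiv\rho_d(E)$. The minimum $\rho$ is attained by a polynomial $p$ with all roots in $[x_0,\max E]$. If $\rho>0$, there is an \emph{alternation set} $x_0<\dots<x_d$ in $E$, and the following hold.
\begin{enumerate}
\item[(a)] There are nonzero weights $\sigma_j$ with $\sum_j|\sigma_j|=1/\rho$ and $\sum_j\sigma_jP(x_j)=P(0)$ whenever $\deg P\le d$. In particular, $\rho_d(\{x_0,\dots,x_d\})=\rho$.
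\item[(b)] $p(\eta x_0)\ge\rho^{\eta}$ for $0\le\eta\le1$.
\item[(c)] Every vector-valued polynomial $P$ of degree at most $d$ satisfies
\[
\|P(z)\|\le\rho^{-1-|z|/x_0}\max_j\|P(x_j)\|,\qquad z\in\mathbb C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $E$ has at most $d$ points, take $p(x)=\prod_{\lambda\in E}(1-x/\lambda)$. Otherwise $\rho>0$. Since $x,\dots,x^d$ is a Haar system on $E$, the minimizer takes the values $\pm\rho$ with alternating signs at $d+1$ points of $E$ \cite[Chapter~3]{Che}. Its $d$ roots interlace these points. To the left of the roots, $p$ is positive, decreasing, and log-concave. Hence the first point is $\min E$, and $p(x_j)=(-1)^j\rho$. Comparing $\ln p$ with its secant through $0$ and $x_0$ gives (b), and also $p(-t)\le\rho^{-t/x_0}$ for $t\ge0$.

The Lagrange polynomials $\ell_j$ of the alternation set have sign $(-1)^j$ to the left of $x_0$. Thus $\sum_j|\ell_j(-t)|=p(-t)/\rho$ for $t\ge0$. Part (a) follows with $\sigma_j=\ell_j(0)$, and (c) follows from $|\ell_j(z)|\le|\ell_j(-|z|)|$.
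\end{proof}

We also need a tail bound \cite[Theorem~1]{CK} and a factorization \cite{DR}.

\begin{theorem}[Gaussian quadratic forms]\label{t_ck}
If $W$ is symmetric and $z_1,\dots,z_N$ are independent standard Gaussian vectors, then for $t>0$
\[
\prob\Big[\Big|\frac1N\sum_{j}z_j^\top Wz_j-\trace W\Big|\ge t\Big]
\le2\exp\Big(\frac{-Nt^2}{4\|W\|_F^2+4t\|W\|}\Big).
\]
\end{theorem}

\begin{theorem}[Matrix Fej\'er--Riesz theorem]\label{t_fr}
A matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $\Delta(z)\Delta(z)^*$ there, for a square matrix polynomial $\Delta$ that is invertible on $|z|\le1$.
\end{theorem}

\subsection{Setup for the analysis}\label{s_setup}
From now on $E$ is compact, and scaled so that $\min E=1$ and $\max E=\kappa$. A matrix is \emph{admissible} if it is real symmetric with spectrum in $E$. An algorithm knows $E$ and $n$, and learns about $A$ only from products $Av$. It may be randomized, may choose each $v$ from earlier results, and may process the results by any measurable rule.

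\begin{definition}[Cost of linear systems]
$\Qs(E,k,\epsilon)$ is the least $q$ such that, for every $n$, some algorithm with at most $q$ products does the following. For all admissible $A$ and all $B\in\R^{n\times k}$, it returns $Y$ with $\|AY-B\|\le\epsilon\|B\|$ with probability at least $3/4$.
\end{definition}

\begin{definition}[Cost of the diagonal]
An algorithm with output $\widehat d\in\R^n$ is a \emph{componentwise $(\epsilon,\delta)$ estimator} if, for all admissible $A$ and each $i$,
\[
\prob\big[\,|\widehat d_i-(A^{-1})_{ii}|\le\epsilon\,(A^{-1})_{ii}\big]\ge1-\delta.
\]
$\Qd(E,\epsilon)$ is the least $q$ such that, for every $n$, there is a componentwise $(\epsilon,1/4)$ estimator with at most $q$ products.
\end{definition}

\section{Upper bounds for linear systems}\label{s_sys}
We describe the packed solver and bound its residual (Theorem~\ref{t_pack}). Its cost follows for a known spectral set (Corollary~\ref{c_sys}) and for an unknown one (Corollary~\ref{c_cg}).

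The solver treats shifted systems $(A+s_aI)y_a=b_a$, $1\le a\le k$. Its parameters are $\eta>0$ and a residual polynomial $p(x)=\sum_{j=0}^dp_jx^j$ with $d\ge1$. Let $J\in\R^{k\times k}$ have ones on the subdiagonal and zeros elsewhere, and set
\[
S\equiv\diag(s_1,\dots,s_k),\qquad H\equiv\eta J-S,\qquad w\equiv p(H)^{-1}e_1.
\]
With $B=[b_1\ \cdots\ b_k]$, the \emph{packed solver} returns $Y=[y_1\ \cdots\ y_k]$, where
\begin{equation}\label{e_pack}
y_1\equiv-\sum_{u=0}^{d-1}A^uB\sum_{j=u+1}^dp_jH^{j-1-u}w,
\qquad
y_{a+1}\equiv\frac{(A+s_aI)y_a-b_a}{\eta}.
\end{equation}
Horner's rule gives $y_1$ with $d-1$ products, so the total is $d+k-2$.

\begin{theorem}\label{t_pack}
Let $A\succeq I$, $s_a\ge0$, $\|A\|+\max_as_a\le\omega$, and $0<\eta\le1/4$. Suppose that all roots of $p$ lie in $[1,\infty)$, and that
\begin{equation}\label{e_cond}
\|p(A)\|\le p(\eta)\,(\eta/\omega)^k.
\end{equation}
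Then the packed solver satisfies $\|AY+YS-B\|\le3\eta\,\|B\|$.
\end{theorem}

\begin{proof}
We compare $Y$ with the solution of a Sylvester equation.

\paragraph{1. The Sylvester equation}
The map $X\mapsto AX+XS$ has the inverse $Z\mapsto\int_0^\infty e^{-tA}Ze^{-tS}\,dt$, which does not increase the two-norm. Hence $AX-XH=B$ has a unique solution, and $\|X\|\le\|B\|/(1-\eta)$. With $x_{k+1}\equiv0$, its columns satisfy
\[
(A+s_aI)x_a-b_a=\eta\,x_{a+1},\qquad1\le a\le k.
\]

\paragraph{2. The first column}
Telescoping gives $A^jX-XH^j=\sum_{u<j}A^uBH^{j-1-u}$. Therefore
\[
y_1=-\big(p(A)X-Xp(H)\big)w=x_1-p(A)Xw.
\]
For each root $z$ of $p$, the matrix $I-H/z=I+S/z-\eta J/z$ has smallest singular value at least $1-\eta/z$. Thus $\|w\|\le1/p(\eta)$, and \eqref{e_cond} implies $\|y_1-x_1\|\le(\eta/\omega)^k\|X\|$.

\paragraph{3. The remaining columns}
For the analysis, define $y_{k+1}$ by \eqref{e_pack} as well. The vectors $x_a$ and $y_a$ obey the same recurrence, and $\omega\ge1$, so
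\[
\|y_{a+1}-x_{a+1}\|\le(\omega/\eta)^a\|y_1-x_1\|\le\eta^{k-a}\|X\|,\qquad1\le a\le k.
\]
The residual is $\eta\,[y_2\ \cdots\ y_{k+1}]$. Its norm is therefore at most
$\eta\,(1+(1-\eta^2)^{-1/2})\|X\|\le3\eta\|B\|$.
\end{proof}

Condition \eqref{e_cond} asks a single residual polynomial for about $k$ times the usual number of digits.

\begin{corollary}\label{c_sys}
Let $0<\epsilon\le1/2$ and $\gamma\equiv5\kappa^2\ln(2/\epsilon)$. Then
\[
\Qs(E,k,\epsilon)\le D_E\big((\epsilon/\gamma)^k\big)+k-2.
\]
If $E$ has $M$ points, this is at most $M+k-2$.
\end{corollary}

\begin{proof}
Take $S=0$, $\omega=\kappa$, $\eta=\epsilon/3$, and the minimizer $p$ of Lemma~\ref{l_alt} with $\rho\le(\epsilon/\gamma)^k$. If $\rho=0$, then \eqref{e_cond} holds. Otherwise, by Lemma~\ref{l_alt}(b), it suffices that $\rho^{1-\eta}\le(\eta/\kappa)^k$. This holds because $\eta\le1/6$ implies
$(\eta/\kappa)^{1/(1-\eta)}\ge6^{-1/5}\eta/\kappa^2\ge\epsilon/\gamma$.
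\end{proof}

The polynomial can also be learned from one run of conjugate gradients.

\begin{corollary}\label{c_cg}
Let $I\preceq A\preceq\kappa I$, $0<\epsilon\le1/2$, and $0<\delta<1$. Run conjugate gradients from zero on $Ax=z$, with $z$ standard Gaussian, until the residual norm is at most $\frac{\delta}{2n}\big(\frac{\epsilon}{3n\kappa}\big)^k$. Let $t$ be the number of steps. Then $2t+k$ products in total give $\|AY-B\|\le\epsilon\|B\|$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The residual is $p(A)z$, where the $t\le n$ roots of $p$ are Ritz values and lie in $[1,\kappa]$. With probability at least $1-\delta$, all coordinates of $z$ in an eigenbasis of $A$ have magnitude at least $\delta/n$. Then $\|p(A)\|\le(n/\delta)\|p(A)z\|$. For $\eta=\epsilon/(3n)$ we have $p(\eta)\ge(1-\eta)^n\ge1/2$, so \eqref{e_cond} holds with $\omega=\kappa$.
\end{proof}

\begin{remark}[Other matrix functions]
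Let $p$ be the normalized minimal polynomial of any invertible $A$, of degree $M$. Step~2 then gives $Y=X$ for arbitrary complex shifts with $A+s_aI$ invertible, and $x_a\to(A+s_aI)^{-1}b_a$ as $\eta\to0$. Hence a proper rational function with $r$ simple poles off the spectrum can be applied to $N$ vectors, to any positive tolerance, with $M+rN$ complex products.
\end{remark}

\section{Upper bounds for the diagonal}\label{s_diag}
We apply the packed solver to an estimator whose relative variance is bounded by a constant (Theorem~\ref{t_diag}).

Let $L\equiv\lceil\log_2\kappa\rceil$ and $t_l\equiv2^l-1$ for $0\le l\le L$. As in \cite{GHNS}, split
\begin{equation}\label{e_split}
\frac1x=\sum_{l=0}^{L-1}\frac{2^l}{(x+t_l)(x+t_{l+1})}+\frac1{x+t_L}.
\end{equation}
For independent standard Gaussian vectors $z_j$, the estimator is
\begin{equation}\label{e_est}
\widehat d\equiv\frac1N\sum_{j=1}^N\Big(\sum_{l=0}^{L-1}2^l\,y_{j,l}\circ y_{j,l+1}+z_j\circ y_{j,L}\Big),
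\qquad y_{j,l}\approx(A+t_lI)^{-1}z_j.
\end{equation}

\begin{theorem}\label{t_diag}
Let $0<\epsilon,\delta<1$, and
\[
N\equiv\Big\lceil\frac{44\ln(4/\delta)}{\epsilon^2}\Big\rceil,\qquad k\equiv N(L+1),\qquad\eta\equiv\frac{\epsilon\delta}{72\kappa^2k}.
\]
One call of the packed solver, with at most $k+D_E\big((\eta/(3\kappa))^{2k}\big)$ products, computes vectors $y_{j,l}$ for which \eqref{e_est} is a componentwise $(\epsilon,\delta)$ estimator.
\end{theorem}

\begin{proof}
Fix $i$ and set $\tau\equiv(A^{-1})_{ii}\ge1/\kappa$.

\paragraph{1. Sampling error}
Suppose first that the solves are exact. Each term in element $i$ of a sample has the form $(u^\top z)(v^\top z)$, with $u=\phi(A)e_i$ and $v=\psi(A)e_i$. Here $\phi,\psi>0$, and $\phi/\psi$ varies by a factor of at most $2$ on $[1,\kappa]$. From $\|u\|^2\le\max(\phi/\psi)\,u^\top v$ and $\|v\|^2\le\max(\psi/\phi)\,u^\top v$ we get $\|u\|\|v\|\le\sqrt2\,u^\top v$. By \eqref{e_split}, the sample is thus a symmetric quadratic form $z^\top Wz$ with $\trace W=\tau$ and $\|W\|_F\le\sqrt2\,\tau$. By Theorem~\ref{t_ck}, the error exceeds $\epsilon\tau/2$ with probability at most $2e^{-N\epsilon^2/44}\le\delta/2$.

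\paragraph{2. Solver error}
Take $\omega=3\kappa$ and the minimizer with $\rho\le(\eta/\omega)^{2k}$. Condition \eqref{e_cond} follows from Lemma~\ref{l_alt}(b). The solver has the form $y_a=\sum_{a'}g_{aa'}(A)b_{a'}$, with polynomials that do not depend on $A$. Theorem~\ref{t_pack} for $1\times1$ matrices gives
\[
|g_{aa'}(x)-I_{aa'}/(x+s_a)|\le3\eta,\qquad x\in E.
\]
So element $i$ of each computed vector has root mean square error at most $3k\eta\le1$. The exact elements have root mean square at most $1$, and the coefficients in one sample sum to $2^L\le2\kappa$. The expected absolute change in $\widehat d_i$ is therefore at most $18\kappa k\eta=\epsilon\delta/(4\kappa)$. By Markov's inequality, the change exceeds $\epsilon\tau/2$ with probability at most $\delta/2$.
\end{proof}

Replacing $\delta$ by $\delta/n$ controls all diagonal elements at once. If $E$ has $M\ge2$ points, the cost is $M+O(\epsilon^{-2}\ln(2\kappa)\ln(4/\delta))$.

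\section{Lower bounds for linear systems}\label{s_lsys}
We represent an adaptive algorithm by a matrix polynomial with minors of low degree (section~\ref{s_rep}), and then take a determinant (section~\ref{s_det}).

\subsection{Adaptive algorithms and matrix polynomials}\label{s_rep}
Fix a finite set $\Lambda=\{x_j\}\subset E$ and positive weights $\mu_j$ that sum to one. Let $T\in\R^{n\times n}$ be diagonal, with $x_j$ repeated $n_j$ times and $n_j/n\to\mu_j$. The input is
\begin{equation}\label{e_haar}
A=O^\top TO,\qquad O\text{ a Haar distributed orthogonal matrix}.
\end{equation}
All limits are for $n\to\infty$, with the other parameters fixed.

We describe a run by a growing subspace $\cK$, initially zero. A \emph{declaration} adds to $\cK$ a vector chosen by the algorithm. A \emph{product} adds $Av$ for some $v\in\cK$. Each query is a declaration followed by a product. Right-hand sides are declared at the start, and computed solutions at the end. The \emph{record} consists of the random seed, the added vectors, and their images under $O$. Suppose that there are at most $m$ declarations and $q$ products.

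Partition $G\in\R^{n\times m}$ into row blocks $G_j\in\R^{n_j\times m}$. For $f\in\R[x]^m$, let $\iota(f)\in\R^n$ have blocks $G_jf(x_j)$. Then $\iota(xf)=T\iota(f)$.

\begin{lemma}\label{l_rep}
Given the record, $O$ is uniformly distributed among the orthogonal matrices with the recorded action on $\cK$. Moreover, the run can be coupled with a matrix $G$ of independent $\mathcal N(0,1/n)$ elements so that the following hold.
\begin{enumerate}
\item[(a)] $O\cK\subset\iota(\cF)$ for a random linear space $\cF\subset\R[x]^m$, and every minor of every matrix with columns in $\cF$ has degree at most $q$.
\item[(b)] If the run begins by declaring $k$ orthonormal vectors, their images are the Gram--Schmidt orthonormalization of the first $k$ columns of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
A declaration exposes $O$ on a vector determined by the past. A product exposes $O^\top$ on $TOv$, which is also determined by the past. By invariance of Haar measure, each step preserves conditional uniformity.

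Assign one column $g$ of $G$ to each declaration. If the declared vector lies outside $\cK$, the image of its normalized component in $\cK^\perp$ is uniform on the unit sphere of $(O\cK)^\perp$. Generate this image as the normalized projection of $g$ onto $(O\cK)^\perp$. Then $O\cK$ grows by the span of $g$. This gives (b).

Start from the constants, $\cF_0\equiv\R^m$. If product $t$ is applied to $v$, choose $f\in\cF_{t-1}$ with $Ov=\iota(f)$, and set $\cF_t\equiv\cF_{t-1}+\R\,xf$. Since $OAv=\iota(xf)$, the inclusion in (a) is maintained. An exterior product of elements of $\cF_t$ has the form $\zeta_1+x\,(f\wedge\zeta_2)$, with $\zeta_1,\zeta_2$ in exterior powers of $\cF_{t-1}$. Thus each product raises the largest degree of a minor by at most one.
\end{proof}

The law of large numbers gives
\begin{equation}\label{e_lln}
G_j^\top G_j\to\mu_jI\quad\text{in probability.}
\end{equation}

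\subsection{The determinant of the residual}\label{s_det}
The next bound matches Corollary~\ref{c_sys}.

\begin{theorem}\label{t_lsys}
Let $0<\epsilon\le1/2$ and $\gamma\equiv5\kappa^2\ln(2/\epsilon)$. Then
\[
\Qs(E,k,\epsilon)\ge D_E\big((\gamma\epsilon)^k\big)-2k.
\]
\end{theorem}

\begin{proof}
Suppose that $q$ products suffice and $d\equiv q+2k<D_E((\gamma\epsilon)^k)$. Let $\Lambda$ be the alternation set of degree $d$, so $\rho_d(\Lambda)>(\gamma\epsilon)^k$. By \eqref{e_sub}, it has $M=d+1\le k\sqrt\kappa\ln(2/\epsilon)$ points. Use \eqref{e_haar} with $\mu_j=1/M$ and $B=[e_1\ \cdots\ e_k]$.

By Lemma~\ref{l_rep} and \eqref{e_lln}, $OB=G\left[\begin{smallmatrix}R_0\\0\end{smallmatrix}\right]$ with $R_0\to I$ in probability, and $OY=\iota(F)$ for a matrix $F$ with columns in $\cF$. Let $F_1$ consist of the first $k$ rows of $FR_0^{-1}$, and set $R(x)\equiv I-xF_1(x)$. For large $n$, with positive probability, the algorithm succeeds and \eqref{e_lln} yields
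\begin{equation}\label{e_res}
\frac1M\sum_j\|R(x_j)\|_F^2\le2\|B-AY\|_F^2\le2k\epsilon^2.
\end{equation}
Expansion in the principal minors of $F_1$ shows that $\det R$ is a residual polynomial of degree at most $q+k$.

At most $k$ points have $\|R(x_j)\|_F^2>2M\epsilon^2$. At the other points, the inequality of arithmetic and geometric means gives $|\det R(x_j)|\le(2M\epsilon^2/k)^{k/2}$. Multiply $\det R$ by $1-x/x_j$ for each exceptional point. Each such factor has magnitude at most $\kappa$ on $E$. Hence
\[
\rho_d(\Lambda)\le\big(\kappa\epsilon\sqrt{2M/k}\big)^k\le(\gamma\epsilon)^k,
\]
a contradiction.
\end{proof}

If $\gamma^2\epsilon\le1$, the two bounds and \eqref{e_sub} give, for all $k$,
\[
\tfrac12D_E(\epsilon^k)-2k\le\Qs(E,k,\epsilon)\le2D_E(\epsilon^k)+k.
\]

\begin{remark}[Exact solutions]
Let $E=\Lambda$ have $M$ points. If $\epsilon=0$, then $\det R$ vanishes to order $k$ at every point, so $q\ge(M-1)k$. For every positive tolerance the cost is at most $M+k-2$.
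\end{remark}

\section{Lower bounds for the diagonal}\label{s_ldiag}
A diagonal estimator need not solve any linear system, so a separate argument is required. We show that an estimator must distinguish two spectral measures in many directions (section~\ref{s_test}). A matrix polynomial whose minors grow slowly is smooth in all but a few directions (section~\ref{s_fact}). Together these facts give the lower bound (section~\ref{s_main}).

\subsection{A testing bound}\label{s_test}
Run an estimator with $q$ products on \eqref{e_haar}. Let the $r\le2q$ columns of $U$ be an orthonormal basis of $O\cK$, chosen from the record. For $h:\Lambda\to[-1,1]$ with values $h_j$, set
\[
C\equiv U^\top h(T)\,U,\qquad\text{so that}\quad\|C\|\le1.
\]
Write $U=\iota(F)$, where $F$ has columns in $\cF$. Since $U^\top U=I$, \eqref{e_lln} implies that with probability tending to one,
\begin{equation}\label{e_C}
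\sum_j\mu_jF(x_j)^\top F(x_j)\preceq2I,\qquad C=\sum_j\mu_jh_jF(x_j)^\top F(x_j)+o(1).
\end{equation}

\begin{lemma}\label{l_test}
Suppose that $\sum_j\mu_jh_j=0$ and $\sum_j\mu_jh_j/x_j\ge\alpha\sum_j\mu_j/x_j$, and let $0<\epsilon\le\alpha/4$. Then componentwise $(\epsilon,1/4)$ estimators with $q$ products satisfy
\[
\liminf_{n\to\infty}\expect\|C\|_F^2\ge\frac{\alpha^2}{32\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Set $\theta\equiv2\epsilon/\alpha\le1/2$.

\paragraph{1. Two alternatives}
Define laws $\prob_i^\pm$ for $O$ as follows. The column $Oe_i$ is distributed as $g/\|g\|$ with $g\sim\mathcal N(0,I\pm\theta h(T))$, and $O$ is uniform given this column. The matrix $A$ remains admissible, and
\[
(A^{-1})_{ii}\to\sum_j\mu_j(1\pm\theta h_j)/x_j\quad\text{in probability.}
\]
The ratio of the two limits is at least $(1+2\epsilon)/(1-2\epsilon)$. Thus $\widehat d_i$ identifies the sign with probability at least $3/4-o(1)$, uniformly in $i$. The two laws of the record have total variation distance at least $1/2-o(1)$. Let $\mathcal L_i^\pm$ be their densities with respect to the law under \eqref{e_haar}. The squares of the total variation distance and of the Hellinger affinity sum to at most one, so
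\begin{equation}\label{e_aff}
\expect\sqrt{\mathcal L_i^+\mathcal L_i^-}\le\sqrt3/2+o(1).
\end{equation}

\paragraph{2. The likelihood ratios}
The record determines $a_i\equiv U^\top Oe_i$. By Lemma~\ref{l_rep}, $Oe_i$ is conditionally uniform among the unit vectors $u$ with $U^\top u=a_i$. The density of $\prob_i^\pm$ depends only on $Oe_i$. Hence $\mathcal L_i^\pm$ is the likelihood ratio of the statistic $U^\top g/\|g\|$, computed as if $U$ were fixed, and evaluated at $a_i$.

For fixed $U$, put $g_\perp\equiv(I-UU^\top)g$ and $\chi\equiv\|g_\perp\|/\sqrt n$. An equivalent statistic is $\xi\equiv U^\top g/\chi$. Its observed value is $\sqrt n\,a_i/(1-\|a_i\|^2)^{1/2}$, and its density is
\[
\expect\big[\chi^r\varphi(\chi\xi\mid g_\perp)\big],
\]
where $\varphi(\cdot\mid g_\perp)$ is the conditional density of $U^\top g$. This conditional density is Gaussian with covariance between $I/2$ and $3I/2$, so it is uniformly bounded and Lipschitz. Also $\chi\to1$ in every moment, because $\trace h(T)/n\to0$. Thus the density of $\xi$ differs from that of $\mathcal N(0,I\pm\theta C)$ by $o(1)$, uniformly over $U$ and bounded $\xi$. The same holds for $\theta=0$. Consequently, for bounded $\xi$,
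\begin{align*}
\sqrt{\mathcal L_i^+\mathcal L_i^-}
&=\det(I-\theta^2C^2)^{-1/4}\exp\Big(-\frac{\theta^2}2\xi^\top C^2(I-\theta^2C^2)^{-1}\xi\Big)+o(1)\\
&\ge1-\theta^2n\|Ca_i\|^2-o(1).
\end{align*}

\paragraph{3. Averaging over the index}
We have $\sum_ia_ia_i^\top=I_r$. For any fixed $t$, at most a fraction $2q/t$ of the indices have $n\|a_i\|^2>t$. Therefore
\[
\frac1n\sum_i\expect\sqrt{\mathcal L_i^+\mathcal L_i^-}\ge1-\frac{2q}t-\theta^2\,\expect\|C\|_F^2-o(1).
\]
Compare with \eqref{e_aff}, let $t\to\infty$, and use $1-\sqrt3/2>1/8$.
\end{proof}

\subsection{Matrix polynomials with small minors}\label{s_fact}
The entries of $F$ can have high degree and be very large between eigenvalues, as the packed solver shows. The next lemma confines this behavior to a correction of low rank.

\begin{lemma}\label{l_fact}
Let $F$ be an $m\times r$ matrix polynomial with $\ln\det(I+FF^*)\le V$ on $|z|=1$. There is an analytic matrix function $\widetilde F$ on $|z|\le1/2$ such that, at each point of this disc,
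\[
\|\widetilde F(z)\|\le2,\qquad\rank\big(F(z)-\widetilde F(z)\big)\le8V.
\]
\end{lemma}

\begin{proof}
Factor $I+FF^*=\Delta\Delta^*$ by Theorem~\ref{t_fr}. After multiplication on the right by a unitary matrix, $\Delta(0)$ is positive definite. Set $\Theta\equiv\Delta^{-1}$. On the circle, $\Theta\Theta^*+(\Theta F)(\Theta F)^*=I$. By the maximum principle, $\|\Theta\|\le1$ and $\|\Theta F\|\le1$ in the unit disc.

Write $\langle\cdot\rangle$ for the mean over the circle. Since $\Theta$ is analytic and $\ln|\det\Theta|$ is harmonic,
\[
\big\langle\|\Theta-I\|_F^2\big\rangle\le2\trace(I-\Theta(0))\le-2\ln\det\Theta(0)=\big\langle\ln\det(I+FF^*)\big\rangle\le V.
\]
Let $\Pi$ be the spectral projector of $\langle(\Theta-I)^*(\Theta-I)\rangle$ for the eigenvalues at most $1/8$. Then $\rank(I-\Pi)\le8V$. For $|z|\le1/2$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\|(\Theta(z)-I)\Pi\|^2\le\frac1{8(1-|z|^2)}<\frac14.
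\]
Hence $\widetilde\Theta\equiv I+(\Theta-I)\Pi$ has an inverse of norm at most $2$ there. Set $\widetilde F\equiv\widetilde\Theta^{-1}\Theta F$. The rank bound follows from
$F-\widetilde F=\widetilde\Theta^{-1}(I-\Theta)(I-\Pi)F$.
\end{proof}

\subsection{The optimal cost}\label{s_main}
We now bound the cost of every estimator (Theorem~\ref{t_ldiag}), and combine this with section~\ref{s_diag} (Corollary~\ref{c_main}).

\begin{theorem}\label{t_ldiag}
Let $\kappa\ge2$, $0<\epsilon\le1/12$, $\nu\equiv\lceil\epsilon^{-2}\rceil$, and $\ell\equiv\ln(\kappa/\epsilon)$. Then
\[
\Qd(E,\epsilon)\ge c\,\ell^{-3}\big(\nu+D_E(2^{-\nu})\big).
\]
\end{theorem}

\begin{proof}
Let $q\equiv\Qd(E,\epsilon)$. We use Lemma~\ref{l_test} three times with $\alpha=1/3$, so that its conclusion reads
\begin{equation}\label{e_need}
\liminf\expect\|C\|_F^2\ge1/(288\epsilon^2).
\end{equation}

\paragraph{1. Two simple bounds}
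Take $\Lambda=\{1,\kappa\}$, equal weights, and $h=(1,-1)$. Since $\|C\|_F^2\le2q$, we get
\begin{equation}\label{e_one}
q\ge1/(576\epsilon^2).
\end{equation}
Next suppose that $\rho_{2q+1}(E)>1/2$. On the alternation set of degree $2q+1$, take $\mu_j\propto x_j|\sigma_j|$ and $h_j=\sign\sigma_j$. By Lemma~\ref{l_alt}(a), the hypotheses of Lemma~\ref{l_test} hold, and $\sum_j\mu_jh_jP(x_j)=0$ for $\deg P\le2q$. The entries of $F$ have degree at most $q$, so $C\to0$ by \eqref{e_C}. This contradicts \eqref{e_need}. Hence
\begin{equation}\label{e_two}
D_E(1/2)\le2q+1.
\end{equation}

\paragraph{2. Parameters}
By \eqref{e_sub}, we may assume $q\le2\nu\sqrt\kappa$. Set
\[
\beta^2\equiv12q\kappa(q+\nu+1),\qquad K\equiv\lceil c_1\ell\rceil,\qquad k\equiv\lfloor\nu/(c_2\ell^3)\rfloor.
\]
Choose $c_1$ so that $2^K\ge16q\beta^2$. The constant $c_2$ is chosen later, and is large enough that $kK\le\nu$. If $k=0$, the theorem follows from \eqref{e_sub}, \eqref{e_one}, and \eqref{e_two}. For $k\ge1$ we claim that
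\begin{equation}\label{e_claim}
D_E(2^{-k})\le q+kK.
\end{equation}
This implies $D_E(2^{-\nu})\le\lceil\nu/k\rceil(q+\nu)=O(\ell^3q)$, which proves the theorem.

Suppose that \eqref{e_claim} fails. The alternation set $\Lambda$ of degree $q+kK$ has $M\le q+\nu+1$ points, and
\begin{equation}\label{e_hard}
\rho_{q+kK}(\Lambda)>2^{-k}.
\end{equation}

\paragraph{3. The critical scale}
By \eqref{e_hard}, $\rho_K(\Lambda)>1/2$. Let $s$ be the smallest point of $\Lambda$ with $\rho_K(\Lambda\cap[1,s])>1/2$. Then $s>1$.

The minimizer $P_1$ of degree at most $K$ on $\Lambda\cap[1,s)$ has magnitude at most $1/2$ there, and at most $\kappa^K$ on $[1,\kappa]$. The minimizer $P_2$ of degree at most $q$ on $\Lambda\cap[s,\kappa]$ has no roots below $s$, so $0\le P_2\le1$ on $[0,s]$. Applying \eqref{e_hard} to $P_1^kP_2$ gives
\begin{equation}\label{e_slow}
\rho_q(\Lambda\cap[s,\kappa])>(2\kappa)^{-kK}.
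\end{equation}
We use the points up to $s$ to match moments, and the points from $s$ on to limit the growth of minors.

\paragraph{4. The spectral measure}
Let $\sigma_j$ be the $K+1$ weights from Lemma~\ref{l_alt}(a) for $\Lambda\cap[1,s]$ and degree $K$, extended by zero to $\Lambda$. Then $\sum_j\sigma_j=1$ and $\sum_j|\sigma_j|<2$. Set
\[
\mu_j\propto x_j\Big(|\sigma_j|+\frac1M\Big),\qquad h_j\equiv\frac{\sigma_j}{|\sigma_j|+1/M}.
\]
Then $\mu_j\ge1/(3\kappa M)$, and
\begin{equation}\label{e_mom}
\sum_j\mu_jh_jP(x_j)=0\qquad\text{for }\deg P<K.
\end{equation}
The hypotheses of Lemma~\ref{l_test} hold with $\alpha=1/3$.

\paragraph{5. Growth of the minors}
Work on the event \eqref{e_C}. There $\|F(x_j)\|_F^2\le4q/\mu_j\le\beta^2$. Let $\Psi$ be the vector of all minors of $F/\beta$, including the empty minor $1$. By Lemma~\ref{l_rep}, $\deg\Psi\le q$. The Cauchy--Binet formula gives
\[
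\|\Psi(z)\|^2=\det\big(I+\beta^{-2}F(z)F(z)^*\big),
\]
which is at most $e$ on $\Lambda$. Apply Lemma~\ref{l_alt}(c) on $\Lambda\cap[s,\kappa]$. By \eqref{e_slow},
\[
\ln\|\Psi(z)\|^2\le V\equiv1+10kK\ln(2\kappa)\qquad\text{for }|z|=4s.
\]

\paragraph{6. Putting the bounds together}
After rescaling, Lemma~\ref{l_fact} gives an analytic $\widetilde F$ on $|z|\le2s$ with $\|\widetilde F\|\le2\beta$ and $\rank(F-\widetilde F)\le8V$. By Cauchy's estimates, $\widetilde F^\top\widetilde F$ differs on $[0,s]$ from its Taylor polynomial of degree $K-1$ by at most $8\beta^22^{-K}$. Since $h$ is supported in $[1,s]$, \eqref{e_mom} implies
\[
\Big\|\sum_j\mu_jh_j\widetilde F(x_j)^\top\widetilde F(x_j)\Big\|\le8\beta^22^{-K}\le\frac1{2q}.
\]
Replacing $\widetilde F$ by $F$ changes each of the $K+1$ nonzero terms by a matrix of rank at most $16V$. By \eqref{e_C}, all but $16V(K+1)$ singular values of $C$ are therefore at most $1/(2q)+o(1)$. Since $\|C\|\le1$ and $r\le2q$,
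\[
\limsup\expect\|C\|_F^2\le16V(K+1)+1=O(k\ell^3)=O(\nu/c_2).
\]
The implied constants do not depend on $c_2$. For large $c_2$ this contradicts \eqref{e_need}, and \eqref{e_claim} follows.
\end{proof}

\begin{corollary}\label{c_main}
Under the assumptions of Theorem~\ref{t_ldiag},
\[
c\,\ell^{-3}\le\frac{\Qd(E,\epsilon)}{\nu+D_E(2^{-\nu})}\le O(\ell^2).
\]
\end{corollary}

\begin{proof}
For $\delta=1/4$, Theorem~\ref{t_diag} has $k=O(\nu\ell)$ and $(\eta/(3\kappa))^{2k}\ge2^{-O(\nu\ell^2)}$. Now apply \eqref{e_sub}.
\end{proof}

Up to logarithmic factors, one more sample costs as much as one product plus one more binary digit in a single linear solve.

\section{Illustrative examples}\label{s_ex}
We evaluate the bounds for an interval, a finite spectrum, and a clustered spectrum.

\paragraph{An interval}
For $E=[1,\kappa]$ with $\kappa\ge2$, Chebyshev polynomials are optimal, and $D_E(2^{-\nu})=\Theta(\nu\sqrt\kappa)$. The cost of the diagonal is $\sqrt\kappa/\epsilon^2$ up to logarithmic factors. If only the condition number is known, separate solves in \eqref{e_est} are thus nearly optimal among all algorithms.

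\paragraph{A finite spectrum}
For $d\ge2$, let $E_d$ consist of the points
\[
x_j=1+d^2\sin^2\frac{j\pi}{2d},\qquad0\le j\le d.
\]
A \emph{block Krylov method} chooses starting vectors $v_a$ and depths $d_a\ge1$ independently of $A$. It computes $A^uv_a$ for $u\le d_a$, with $\sum_ad_a$ products, and processes the results arbitrarily.

\begin{theorem}\label{t_sep}
Let $\epsilon$ be below a small absolute constant. Block Krylov methods that are componentwise $(\epsilon,1/4)$ estimators for $E_d$, with at most $q$ products in every dimension, have $q\ge c\,d/\epsilon^2$. In contrast,
\[
\Qd(E_d,\epsilon)\le d+O(\epsilon^{-2}\ln d).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t_diag}.

Let $P(x)\equiv T_d(1-2(x-1)/d^2)$, where $T_d$ is the Chebyshev polynomial. It alternates between $\pm1$ on $E_d$. Hence
$\sum_j|\sigma_j|=1/\rho_d(E_d)=P(0)\le\cosh2<4$.
The barycentric weights of $E_d$ have equal magnitude, except that they are halved at the two ends. Thus $|\sigma_j|\le2|\sigma_0|/x_j\le8/(1+j^2)$. Take
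\[
h_j\equiv\sign(\sigma_j)\,|\sigma_j/4|^{1/3},\qquad\mu_j\propto x_jh_j^2.
\]
Then $\sum_jh_j^2=O(1)$ and $\mu_jh_j\propto x_j\sigma_j$. Lemma~\ref{l_test} applies with $\alpha=1/(4\sum_jh_j^2)$.

Orthonormalize the starting vectors in order of decreasing depth, which leaves $\cK$ unchanged, and declare them first. By Lemma~\ref{l_rep}(b), $O\cK$ is spanned by the vectors $T^uGe_a$ with $u\le d_a$. By \eqref{e_lln}, up to $o(1)$ and an orthogonal change of basis, $C$ is block diagonal. Block $a$ is the compression of multiplication by $h$ to the polynomials of degree at most $d_a$ in $L^2(\mu)$. It vanishes if $2d_a<d$, and otherwise has squared Frobenius norm at most $\sum_jh_j^2$. At most $2q/d$ blocks are nonzero. Hence $\limsup\expect\|C\|_F^2=O(q/d)$, and Lemma~\ref{l_test} gives the claim.
\end{proof}

For $\epsilon^{-2}=d$ the two costs are $\Omega(d^2)$ and $O(d\ln d)$.

Linear systems show the same gap. For a block Krylov method of depth $t$ started from $B$, the function $\trace(R)/k$ in \eqref{e_res}, with $\Lambda=E_d$, is a residual polynomial of degree at most $t+1$. Its magnitude on $E_d$ is at most $\epsilon\sqrt{2(d+1)}$. Since $\rho_d(E_d)>1/4$, a small tolerance forces $t\ge d$. The method uses $dk$ products, while the packed solver uses $d+k-1$.

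\paragraph{A clustered spectrum}
Let $E$ consist of the points of $[1,1+d^2]$ within $2^{-b}$ of $E_d$, where $b\ge1$. With $P$ as above and $\zeta\equiv4^{-b-1}/d^2$, the set $E$ contains $P^{-1}([1-\zeta,1])$. The Green function of this preimage, with pole at infinity, is at most $d^{-1}\ln(16/\zeta)$ at the origin. The Bernstein--Walsh inequality \cite{Ran} gives $\rho_j(E)\ge(16/\zeta)^{-j/d}$, and so
\[
D_E(2^{-\nu})\ge\frac{\nu d}{2b+2\log_2d+6}.
\]
By Theorem~\ref{t_ldiag}, an estimator that tolerates eigenvalue perturbations of size $2^{-b}$ can improve on $d/\epsilon^2$ by at most a factor $b$, up to logarithmic factors. Sensitivity to trailing digits is therefore shared by every method that attains the additive cost on $E_d$.

\section{Conclusion and future work}
For every compact set of positive eigenvalues, many linear systems cost essentially as much as many digits of one system. The same quantity governs the cost of estimating the diagonal of the inverse. The costs of sampling and of solving multiply when the convergence of residual polynomials is linear, and they can add when it is superlinear.

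Several questions remain open. The bounds for the diagonal differ by logarithmic factors. The lower bounds require large dimension, and do not describe the range in which deflation is effective. Finally, it would be useful to have matching bounds for spectral projectors and the matrix exponential, and a numerically careful packed solver for small $k$.

\begin{thebibliography}{99}

\bibitem{BN} R.~A. Baston and Y.~Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm, 2022. arXiv:2201.10684.

\bibitem{BKS} C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. {\em Appl. Numer. Math.}, 57:1214--1229, 2007.

\bibitem{BCRL} D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. {\em Inform. Process. Lett.}, 8:234--235, 1979.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In {\em Conference on Learning Theory}, 2020.

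\bibitem{CEMMU} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity, 2026. arXiv:2611.31955.

\bibitem{Che} E.~W. Cheney. {\em Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{CPLLN} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In {\em IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem{CK} A.~Cortinovis and D.~Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. {\em Found. Comput. Math.}, 22:875--903, 2022.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$, 2026. arXiv:2602.04842.

\bibitem{DM} P.~Dharangutte and C.~Musco. A tight analysis of Hutchinson's diagonal estimator, 2022. arXiv:2208.03268.

\bibitem{DR} M.~A. Dritschel and J.~Rovnyak. The operator Fej\'er--Riesz theorem. In {\em A Glimpse at Hilbert Space Operators}. Birkh\"auser, 2010.

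\bibitem{FL} M.~Fornace and M.~Lindsey. Column and row subset selection using nuclear scores: algorithms and theory for Nystr\"om approximation, CUR decomposition, and graph Laplacian reduction, 2024. arXiv:2407.01698.

\bibitem{GHNS} L.~Giusti, T.~Harris, A.~Nada, and S.~Schaefer. Frequency-splitting estimators of single-propagator traces. {\em Eur. Phys. J. C}, 79:586, 2019.

\bibitem{HIS} E.~Hallman, I.~C.~F. Ipsen, and A.~K. Saibaba. Monte Carlo methods for estimating the diagonal of a real symmetric matrix, 2022. arXiv:2202.02887.

\bibitem{Jam} A.~Jameson. Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix. {\em SIAM J. Appl. Math.}, 16:1020--1023, 1968.

\bibitem{Kai} T.~Kailath. {\em Linear Systems}. Prentice-Hall, 1980.

\bibitem{KBCG} V.~Kalantzis, C.~Bekas, A.~Curioni, and E.~Gallopoulos. Accelerating data uncertainty quantification by solving linear systems with multiple right-hand sides. {\em Numer. Algorithms}, 62:637--653, 2013.

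\bibitem{Kre} G.~Kreisselmeier. A solution of the bilinear matrix equation $AY+YB=-Q$. {\em SIAM J. Appl. Math.}, 23:334--338, 1972.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations. {\em J. Complexity}, 8:153--175, 1992.

\bibitem{OL} D.~P. O'Leary. The block conjugate gradient algorithm and related methods. {\em Linear Algebra Appl.}, 29:293--322, 1980.

\bibitem{Ran} T.~Ransford. {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\end{thebibliography}
\end{document}
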